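# The frozen phase of Gallager codes of large connectivity, uniformly over channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montanari predicted that a Gallager code in a random field is replica symmetric until its entropy vanishes, and completely frozen at lower temperatures. We prove this for the $(k,l)$ regular ensemble with $rk\le l<k$ and $k\ge k_0(r)$. The field may have any law with finite nonnegative mean, and $k_0$ does not depend on this law. In particular one ensemble serves for the Gaussian channel at every noise level. Below the freezing temperature $1/\beta_c$, and for a non-constant field, the Gibbs measure on the wrong codewords is carried by a bounded number of words with equal mutual overlaps. If the support of the field has an accumulation point, their weights are Poisson–Dirichlet with parameter $\beta_c/\beta$. For fields with a bounded density we also show that every code of linear minimum distance freezes at a positive temperature. This last result covers all $l\ge3$, but does not locate the transition.

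## 1. Introduction

A Gallager code is the solution set of a sparse random system of parity checks [2]. When a codeword is sent through a noisy channel, the received signal acts on the bits as a random magnetic field, and decoding becomes a question about a disordered spin system [3]. The posterior distribution is the Gibbs measure at inverse temperature $\beta=1$. Other temperatures describe decoders that misjudge the noise, and $\beta=\infty$ is the search for the most likely codeword.

Montanari [1] proposed a complete phase diagram for this system. Besides a ferromagnetic and a paramagnetic phase, it contains a glassy phase of the same kind as in the random energy model [4]. This phase starts at the point $\beta_c$ where the replica symmetric entropy vanishes. Its pure states are single codewords, and its Parisi parameter is $\beta_c/\beta$. At finite connectivity the derivation rests on a replica ansatz, and [1] leaves open whether the ansatz is exact.

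Rigorous work on the free energy has concentrated on the line $\beta=1$, where interpolation and spatial coupling apply [5, 6]. At low temperature, Poisson level statistics and Poisson–Dirichlet weights are known for the random energy model in a field [7]. Concetti and Franchini [8] obtained them for independently sampled configurations in a random field, which is the infinite connectivity limit of [1].

For sparse systems, Placke et al. [9] derived spin glass order from expansion in codes with soft checks. Nam, Sly and Sohn [10] proved that the overlap takes two values in random regular NAE-SAT. The recent proofs of the Mézard–Parisi formula [11, 12] concern finite interactions on Poisson graphs, and give a variational formula over all hierarchies. None of these results determines the glassy phase of a Gallager code of finite connectivity.

Here we determine it for large connectivities, uniformly over channels. There are two obstacles.

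- The checks are hard constraints, so the usual concentration of the free energy in the graph is not available.
- An unbounded field, such as the Gaussian one, creates arbitrarily large regions where almost all spins are polarized and the checks act as rigid links. These regions have positive density however large $k$ is.

Our main tool is an entropy inequality whose weights absorb these regions. We combine it with moment calculations conditioned on local neighbourhoods, a method developed in [13, 14, 15]. Ding, Sly and Sun [14] also remove exceptional regions and reweight the edges near the remaining ones, and our construction is in that spirit. Convex combinations of entropy inequalities are familiar from tree-reweighted bounds [16].

The model and the results are presented in Sec. 2. In Sec. 3 we construct the cavity fields and the weights. In Sec. 4 we prove the entropy inequality and compute the free energy. The low temperature Gibbs measure is analysed in Sec. 5, and its relation to the Nishimori line in Sec. 6. Section 7 treats arbitrary connectivities, and Sec. 8 discusses what remains open. Two calculations are left to the Appendices.

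## 2. The model

Take $N$ variables with $l$ sockets each and $M=Nl/k$ checks with $k$ sockets each, and match the sockets uniformly at random. The code $\mathcal C\subset\{\pm1\}^N$ consists of the configurations whose product over the sockets of every check is $+1$. We write whp for "with probability tending to one as $N\to\infty$".

The ensemble of [1] is obtained by excluding multiple edges and repeated checks. This conditions on an event of probability bounded away from zero, so whp statements carry over. Section 5 uses only such statements and the independence of the fields. Our results therefore hold in both ensembles.

The fields $h_i$ are i.i.d. with law $p_h$, independent of the graph, and
$$\mathbb E|h|<\infty,\qquad \mathbb Eh\ge0 .$$
No symmetry is assumed. Put $H(\sigma)=\sum_ih_i\sigma_i$ and $Z=\sum_{\sigma\in\mathcal C}e^{\beta H(\sigma)}$. The transmitted word is $\mathbf 1=(1,\dots,1)$. Let $\mathcal C^*=\mathcal C\setminus\{\pm\mathbf 1\}$, let $Z^*$ be the partition function restricted to $\mathcal C^*$, and let $G$ be the Gibbs measure on $\mathcal C^*$.

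The replica symmetric equations are
$$x\overset d=\beta h+y_1+\dots+y_{l-1},\qquad \tanh y\overset d=\tanh x_1\cdots\tanh x_{k-1},\tag{1}$$
with independent terms on the right. We iterate them from $y=0$. For the limit, put $Y=y_1+\dots+y_l$ and
$$\phi_P=\frac lk\,\mathbb E\log\!\!\sum_{\sigma_1\cdots\sigma_k=1}\!\!e^{\sum_jx_j\sigma_j}-(l-1)\,\mathbb E\log2\cosh(\beta h+Y),$$
$$e_P=\mathbb E\,h\tanh(\beta h+Y),\qquad s_P=\phi_P-\beta e_P .$$
In the notation of [1], $\phi_P=-\beta f_P$.

**Theorem 1.** *For every $r\in(0,1)$ there is $k_0(r)$ such that the following holds for all $k\ge k_0(r)$, all $rk\le l<k$, and every law $p_h$ as above. There is $\beta_c\in(0,\infty]$, which is finite if $\mathbb P(h=0)<r/2$, with these properties.*

*(i) The iteration (1) converges in law for all finite $\beta\le\beta_c$. We have $s_P>0$ for $\beta<\beta_c$, and $s_P(\beta_c)=0$ if $\beta_c<\infty$. With $e_c=e_P(\beta_c)$, in probability,*
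$$\frac1N\log Z^*\to\phi^*(\beta)=\begin{cases}\phi_P(\beta),&\beta\le\beta_c,\\ \beta e_c,&\beta\ge\beta_c,\end{cases}\qquad \frac1N\log Z\to\max\{\phi^*(\beta),\beta\,\mathbb Eh\}.$$

*In (ii) and (iii) suppose that $\beta_c<\beta<\infty$, and let $G_1\ge G_2\ge\dots$ be the weights of the codewords under $G$.*

*(ii) For any $\varepsilon_N\to0$, the overlaps $N^{-1}\sum_i\sigma_i\sigma'_i$ of distinct words of $\mathcal C^*$ with $H\ge N(e_c-\varepsilon_N)$ converge, uniformly and in probability, to*
$$q_0=\mathbb E\tanh^2(\beta_ch+Y)<1,$$
*where $Y$ is evaluated at $\beta_c$. If $h$ is not constant, then $\lim_{J\to\infty}\limsup_N\mathbb E\sum_{j>J}G_j=0$.*

*(iii) If the support of $p_h$ has an accumulation point in $\mathbb R$, then $(G_j)$ converges in law to the Poisson–Dirichlet distribution $\mathrm{PD}(\beta_c/\beta,0)$. The disorder-averaged overlap distribution converges to*
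$$\frac{\beta_c}{\beta}\,\delta_{q_0}+\Big(1-\frac{\beta_c}\beta\Big)\delta_1 .$$
*The gaps between the $j$-th and $(j+1)$-th largest values of $H$ on $\mathcal C^*$ converge jointly to independent exponential variables of rates $j\beta_c$.*

If $e_c>\mathbb Eh$, the words $\pm\mathbf 1$ have exponentially small weight for $\beta>\beta_c$. Parts (ii) and (iii) then describe the whole Gibbs measure. The Gaussian channel satisfies all the hypotheses at every noise level.

A weaker form of freezing needs no condition on the degrees.

**Theorem 2.** *Let $\mathcal C\subset\{\pm1\}^N$ be any code of minimum distance at least $\delta N$, and let $p_h$ have a density bounded by $D$. The Gibbs measure $P$ on $\mathcal C$ satisfies*
$$\mathbb E\sum_\sigma P(\sigma)^2\ge1-\frac D{\delta\beta}.$$
*For fixed $\delta$ and $\beta>D/\delta$, $N^{-1}(\log Z-\beta\max_{\mathcal C}H)\to0$ in probability. Gallager codes with $k>l\ge3$ satisfy the hypothesis whp, for some $\delta=\delta(k,l)>0$.*

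For the proof of Theorem 1, fix $\delta\in(0,1/4)$ with $3\delta\log(e/\delta)<r/40$, and put
$$\zeta=\delta/4,\qquad K=72/\zeta,\qquad\kappa=\tanh(K+1),\qquad\gamma=(1-\kappa)\zeta/12 .$$
Every requirement that $k$ be large will depend on $r$ only. So will the constant $c>0$ in bounds of the form $e^{-ck}$, which absorb powers of $k$. The following estimate is proved in Appendix A.

**Lemma 3.** *Whp every word of $\mathcal C^*$ has more than $\delta N$ coordinates of each sign. The number $\mathcal K$ of codewords with at most $\delta N$ minus signs satisfies $\mathbb E\mathcal K^2\to1$.*

## 3. The cavity fields

Let $\mathsf s(b)=\log2\cosh b-b\tanh b$ be the entropy of a spin in a field $b$. We consider $\beta$ in the interval
$$\mathcal B=\{\beta\ge0:\ \mathbb E\,\mathsf s(\beta h)\ge\tfrac r2\log2\}.$$
We work on the $(k,l)$-biregular tree, with fields $b_i=\beta h_i$. Call a variable *soft* if $|b_i|<K$. Since $\mathsf s(K)<r/8$, the probability $\alpha$ of being soft is at least $r/4$. This is the only quantitative information on $p_h$ that enters $k_0$.

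### 3.1 Polarized regions

A check is *deficient* if fewer than $(\alpha-\gamma)k$ of its neighbours are soft. Two checks are adjacent if they share a variable. The *excess* of a finite connected set $T$ of checks is twice the number of its deficient checks, minus $|T|$. The set is *dense* if its excess is positive.

Root the tree at a variable. Distinct checks have disjoint sets of $k-1$ children, so by Hoeffding's inequality any $n$ given checks are all deficient with probability at most $e^{-ckn}$. A given check lies in at most $(ek^2)^n$ connected sets of size $n$. Therefore
$$\mathbb P(a\text{ lies in a dense set of at least }n\text{ checks})\le e^{-ckn}.\tag{2}$$

For an edge $(i,a)$, consider the connected sets that contain $a$ and lie on its side of the edge. The *load* $\Lambda_{ai}$ is their largest excess, or $0$ if none is dense. Splitting a set among the branches at $a$ gives
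$$\Lambda_{ai}=\Big(2\cdot1\{a\text{ deficient}\}-1+\sum_{j\in\partial a\setminus i}\Lambda_{ja}\Big)_+,\qquad\text{where }\ \Lambda_{ja}=\sum_{a'\in\partial j\setminus a}\Lambda_{a'j}.\tag{3}$$

A check $a$ is *good* if it is not deficient and $\Lambda_{ia}>0$ for at most three neighbours $i$. By (3), $a$ is good whenever some $\Lambda_{ai}$ vanishes. For a good check, let $U_a$ be the set of its soft neighbours with $\Lambda_{ia}=0$. Then
$$|U_a|\ge(\alpha-2\gamma)k\ge rk/8,$$
and every check adjacent to a variable of $U_a$ is good. A variable $i$ is *regular* if $\Lambda_{ai}=0$ for all $a\in\partial i$.

Put $\theta_a=k^{-6}$ for good checks and $\theta_a=1$ otherwise. Define
$$\xi_{ai}=\frac{k^{3\Lambda_{ai}}}l,\qquad z_{ia}=1+\sum_{a'\in\partial i\setminus a}\xi_{a'i},\qquad z_i=z_{ia}+\xi_{ai},\qquad w_{ia}=\frac{z_{ia}}{z_i}.$$
These weights satisfy
$$\xi_{ai}\ge2\theta_a\sum_{j\in\partial a\setminus i}z_{ja},\qquad\sum_{a\in\partial i}(1-w_{ia})=1-\frac1{z_i}.\tag{4}$$
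The identity is immediate. For the inequality, let $\Lambda^*=\max_{j\ne i}\Lambda_{ja}$, so that the sum is at most $2k^{1+3\Lambda^*}$. By (3), $\Lambda_{ai}\ge\Lambda^*-1$ always, and $\Lambda_{ai}\ge\Lambda^*+1$ if $a$ is not good. This gives the inequality in both cases.

Regular variables have $z_i=2$. By (2), $\mathbb Ez_i\le3$, and a variable is irregular with probability at most $e^{-ck}$.

### 3.2 The replica symmetric solution

On the tree, the iteration (1) reads
$$x_{ia}=b_i+\sum_{a'\ne a}y_{a'i},\qquad\tanh y_{ai}=\prod_{j\ne i}\tanh x_{ja}.$$

**Lemma 4.** *For $\beta\in\mathcal B$ the iterates converge almost surely and in $L^1$. The functions $\phi_P,e_P,s_P$ are continuous on $\mathcal B$, and*
$$s_P=\mathbb E\,\mathsf s(\beta h)-\tfrac lk\log2+O(e^{-ck}).$$

*Proof.* Call a field $b'$ admissible if $|b'_i|<K$ at every variable that is soft for $b$. By induction, all iterates in an admissible field satisfy, at every good check $a$,
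$$|x_{ja}|\le K+1\quad(j\in U_a),\qquad|y_{ai}|\le e^{-ck}\quad(i\in\partial a).\tag{5}$$
Hence, at every check,
$$\Big|\frac{\partial y_{ai}}{\partial x_{ja}}\Big|\le\prod_{j'\ne i,j}|\tanh x_{j'a}|\le\theta_a .$$
For distinct variables $i,j$, let $\Theta(i,j)$ be the product of the $\theta_a$ along the path between them. The $n$-th iterates in two admissible fields satisfy
$$|y_{ai}(b')-y_{ai}(b'')|\le\sum_{j\text{ behind }a}\Theta(i,j)\,|b'_j-b''_j|.\tag{6}$$

By (4) and induction, the variables $n$ checks away from $i$ contribute at most $2^{-n}\xi_{ai}$ to $\sum_{j\text{ behind }a}\Theta(i,j)$. Since $\Theta$ is symmetric, mass transport on the tree gives
$$\mathbb E\sum_j\Theta(i,j)|b_j|\le\mathbb E\,|b_i|z_i<\infty .$$
The last expectation is finite because $z_i$ is integrable and depends on $b_i$ only through the indicator that $i$ is soft.

An earlier iterate equals a later one with the distant fields erased. So (6) and dominated convergence give convergence of the iterates. They also give continuity in $\beta$ on each compact subinterval of $\mathcal B$, if softness is defined at its right endpoint.

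Put $Y_i=\sum_ay_{ai}$ and $m_i=\tanh(b_i+Y_i)$, and let $\mu_i$ be the law on $\{\pm1\}$ with mean $m_i$. Let $\mu_a$ be the law proportional to $e^{\sum_ix_{ia}\sigma_i}$ on the patterns of product $+1$. Its marginals are the $\mu_i$, and
$$\psi_a:=\frac{\mu_a}{\bigotimes_i\mu_i}=c_a\Big(1+\prod_i\sigma_i\Big)\prod_i(1-\sigma_i\tanh y_{ai}).\tag{7}$$
At a good check, (5) gives $c_a=1+O(e^{-ck})$.

Write $S$ for Shannon entropy. Expanding the definitions gives
$$s_P=\tfrac lk\,\mathbb ES(\mu_a)-(l-1)\,\mathbb ES(\mu_i)=\mathbb ES(\mu_i)-\tfrac lk\,\mathbb E\,\mu_a(\log\psi_a).$$
The quantity $\mu_a(\log\psi_a)$ lies in $[0,k\log2]$, and equals $\log2+O(e^{-ck})$ at a good check. At a regular variable $S(\mu_i)=\mathsf s(b_i)+O(e^{-ck})$. The last claim now follows from (2). ∎

We define $\beta_c$ as the first zero of $s_P$ in $\mathcal B$, and $\beta_c=\infty$ if there is none. We have $s_P(0)=(1-l/k)\log2>0$. If $\mathcal B$ is bounded, which is the case when $\mathbb P(h=0)<r/2$, then $s_P<0$ at its right endpoint. Thus every finite $\beta\le\beta_c$ belongs to $\mathcal B$.

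### 3.3 A finite approximation

Fix an integer $L$. Round each $b_i$ towards zero to the grid $2^{-L}K\mathbb Z\cap[-LK,LK]$, which does not change softness. Then erase the field at all neighbours of checks that lie in a dense set of size between $L$ and $k^2L$. Call the result $\tilde b$. Recompute the notions of Sec. 3.1 for $\tilde b$, keeping the threshold $(\alpha-\gamma)k$. The loads can only decrease.

No dense set of size at least $L$ remains. Indeed, such a set can be cut along a spanning tree into connected pieces of sizes between $L$ and $k^2L$. One piece would be dense for $\tilde b$, hence for $b$. Its fields were therefore erased, and it contains no deficient check, a contradiction.

Thus, for *every* configuration of the original fields, the new loads are bounded. They are also *local*, meaning that they depend only on the rounded fields within a fixed distance.

Inequality (6) now has two consequences.

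- With the weights of $b$, it shows that the limiting messages for $\tilde b$ tend in $L^1$ to those for $b$ as $L\to\infty$. Here we use $|\tilde b_i|\le|b_i|$, and $\tilde b_i\to b_i$ almost surely by (2).
- With the weights of $\tilde b$, it shows that for fixed $L$ the messages for $\tilde b$ are bounded and their iterates converge uniformly over all configurations.

From now on, softness, loads and weights refer to $\tilde b$.

Let $\bar m_i$ be the magnetization after $L'$ iterations in the field $\tilde b$, and let $\bar\mu_i$ be the corresponding law. For $k\ge3$, the map from $(x_{ia})_i$ to the marginals of $\mu_a$ is injective and has a positive definite Jacobian. So for large $L'$ there is a unique law $\bar\mu_a$ of the same form with marginals $\bar\mu_i$. Its parameters $\bar x_{ia}$ are uniformly close to the messages for $\tilde b$. In particular, at good checks $|\bar x_{ia}|\le K+2$ and $|\bar m_i|\le\kappa$ on $U_a$. Formula (7) and the bounds on $y_{ai}$ and $c_a$ remain valid for $\bar\mu_a$.

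All these local quantities are defined on the Tanner graph through its universal cover. For a codeword put
$$W(\sigma)=\prod_a\bar\mu_a(\sigma_{\partial a})\prod_i\bar\mu_i(\sigma_i)^{1-l},\qquad\bar S=\sum_aS(\bar\mu_a)-(l-1)\sum_iS(\bar\mu_i).$$
The function $\log W$ is affine in $\sigma$, and the coefficient of $\sigma_i$ is $\sum_a\bar x_{ia}-(l-1)\operatorname{artanh}\bar m_i$. For the exact messages this coefficient would be $b_i$, and the constant term would have density $-\phi_P$.

Given $\epsilon>0$, we can therefore choose $L$ and then $L'$ so that $\mathbb E|\tilde b_i-b_i|+\mathbb E|\bar m_i-m_i|\le\epsilon$ and, by the law of large numbers for local functions, whp
$$\max_{\sigma\in\mathcal C}|\log W(\sigma)-\beta H(\sigma)+N\phi_P|\le\epsilon N,\qquad|\bar S-Ns_P|\le\epsilon N .\tag{8}$$
We take $L$ large enough that the fraction of soft variables is whp at most $\alpha+\gamma$.

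## 4. The moment calculation

### 4.1 Types and profiles

Fix a radius $\varrho$ exceeding the ranges of the local quantities above. From an edge $(i,a)$ issue two trees of non-backtracking walks of length at most $\varrho$, one through each endpoint. Mark them with the rounded fields. The *type* of the edge is this pair of marked trees, up to isomorphism. It determines $\bar\mu_i$, the weights on the edge, and whether $i$ is soft or regular.

The *class* of a variable is the multiset of the types of its edges. The class of a check is the list of the types of its sockets. There are finitely many classes, and each that can occur has a positive limiting frequency.

Let $\mathcal L$ consist of the fields and the types of all sockets. By induction on the depth of the trees, any matching that joins sockets of equal type reproduces $\mathcal L$. Given $\mathcal L$, the matching is therefore uniform among those that respect types.

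We need the expansion of the graph in an averaged form. Let $g$ be a function of the variable class, with average $\bar g$. Let $\bar g_e$ be the average of $g_i$ over the edges of the same type as $e$. Then whp, for all such $g$,
$$\sum_a\Big(\sum_{e\in a}(\bar g_e-\bar g)\Big)^2\le5k\sum_ig_i^2 .\tag{9}$$

To prove (9), let $A$ be the incidence matrix between checks and variables. By Jensen's inequality, the left side is at most $\mathbb E[\|A(g-\bar g)\|^2\mid\mathcal L]$. Divided by $N$, this quadratic form on a finite-dimensional space converges in probability to its value on the tree.

On the tree we argue as in [17]. Let $g$ be centred. The operator $A^{\mathsf T}A$ has norm at most $4k$ on $\ell^2$, and the covariance of $g$ has finite range. So $\mathbb E[g_i((A^{\mathsf T}A)^ng)_i]=O((4k)^n)$. These are the moments of a positive measure, and Hölder's inequality gives $\mathbb E[g_i(A^{\mathsf T}Ag)_i]\le4k\,\mathbb Eg_i^2$. This proves (9).

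Consider now $n\in\{1,2\}$ codewords. Their *profile* $\nu$ records the empirical law of the replicated spin in each variable class, and of the replicated pattern in each check class. We denote these laws by $\nu_i$ and $\nu_a$. On each edge type the two sides induce the same law, denoted $\nu_e$.

For $n=2$, let $\bar\mu$ stand for the product of two copies. Write $D_i,D_a,D_e$ for the relative entropies of $\nu_i,\nu_a,\nu_e$ with respect to $\bar\mu$, and put
$$\mathcal D(\nu)=\sum_iD_i+\sum_aD_a-\sum_eD_e .$$
The expected number of $n$-tuples with a given profile is a product of multinomial coefficients over the classes, divided by one such coefficient for each type. Hence
$$\mathbb E\Big[\sum_{\text{tuples of profile }\nu}\ \prod_{j=1}^nW(\sigma^j)\ \Big|\ \mathcal L\Big]=e^{-\mathcal D(\nu)+O(\log N)}.\tag{10}$$
The number of profiles is polynomial in $N$.

The nontrivial characters are $\chi=\sigma^1$ if $n=1$, and $\chi\in\{\sigma^1,\sigma^2,\sigma^1\sigma^2\}$ if $n=2$. Call a profile *spread* if
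$$\frac1N\sum_i|\nu_i(\chi)|\le1-\zeta$$
for each of them. The condition fails for $\chi$ exactly when the codeword $\chi$ is at distance less than $\delta N/8$ from a sign vector that is constant on classes. The next lemma is proved in Appendix A.

**Lemma 5.** *Whp no word of $\mathcal C^*$ is within distance $\delta N/8$ of such a sign vector.*

### 4.2 The entropy inequality

**Lemma 6.** *Whp, every spread profile satisfies*
$$\mathcal D(\nu)\ge\frac12\sum_i\frac{D_i}{z_i}.$$

*Proof.* For a socket $e$ of a check $a$, let $v_e$ be the marginal of $\nu_a$ at $e$, and put $d_e=D(v_e\|\bar\mu_e)$. We identify $U_a$ with a set of sockets. Call a good check *rigid* if, for some nontrivial $\chi$,
$$\sum_{e\in U_a}(1-|v_e(\chi)|)<\gamma k .$$
Let $B$ be the set of rigid checks for which all variables of $U_a$ are regular.

*Step 1: two estimates at a good check.* Let $\psi$ be the product over the replicas of the function (7) for $\bar\mu_a$. Let $\Psi(v)$ be its mean under $\bigotimes_ev_e$. Jensen's inequality gives
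$$D_a-\sum_ed_e=\nu_a\Big(\log\frac{\nu_a}{\psi\cdot\bigotimes_ev_e}\Big)\ge-\log\Psi(v).$$
Since $\psi\le5$, we obtain
$$D_a\ge\sum_ed_e-2 .\tag{11}$$

Suppose that $a$ is not rigid. The function $\Psi$ is affine in each $v_e$, and it equals $1$ whenever all but one of the $v_e$ equal $\bar\mu_e$. Along the segment $v^t=\bar\mu+t(v-\bar\mu)$, it therefore has value $1$ and derivative $0$ at $t=0$. By (7),
$$\Psi(v^t)=c_a^n\sum_\chi\prod_ev^t_e(\chi\varphi_e),\qquad\varphi_e=1+O(e^{-ck}),$$
where the sum includes the trivial character.

Differentiate twice in $t$. For the trivial character, each differentiated factor is $O(e^{-ck})\|v_e-\bar\mu_e\|_1$. For a nontrivial character, $\sum_{U_a}(1-|v_e^t(\chi)|)\ge\gamma k$ on the whole segment, so the undifferentiated factors have product at most $e^{-ck}$. Thus $\Psi(v)-1\le e^{-ck}\sum_e\|v_e-\bar\mu_e\|_1^2$. Pinsker's inequality gives
$$D_a\ge(1-\eta)\sum_ed_e,\qquad\eta=e^{-ck}\le k^{-12}/4 .\tag{12}$$

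*Step 2: a weighted estimate at every check.* We claim that
$$D_a\ge\sum_{e\in a}w_ed_e-2\cdot1\{a\in B\}.\tag{13}$$
For $e=(i,a)$ write $z_e=z_{ia}$. By (4), $w_e\le z_e/(z_e+\theta_a\sum_{f\ne e}z_f)$. Also, $D_a\ge d_e$ for every $e$. There are four cases.

(a) If $a$ is not good, then $\sum_ew_e\le1$, and (13) follows.

(b) Suppose that $a$ is good and not rigid, and write $\theta=k^{-6}$. Let $e^*$ maximize $z_e$, and let $f$ maximize $w_f$ among the other sockets. Since $w_f\le1/(1+\theta)\le1-\eta$, the number $t=w_f/(1-\eta)$ lies in $[0,1]$. Average (12) with weight $t$ and the bound $D_a\ge d_{e^*}$ with weight $1-t$. Every $e\ne e^*$ receives the coefficient $w_f\ge w_e$. The socket $e^*$ receives $1-t\eta$, and
$$t\eta\le\frac{2\eta z_f}{\theta z_{e^*}}\le\frac{\theta z_f}{z_{e^*}+\theta z_f}\le1-w_{e^*}.$$

(c) Suppose that $a$ is rigid and not in $B$. By (3), $\Lambda_{ai}$ has the same value for all $i\in U_a$, and this value is positive. Hence $w_e\le1/2$ on $U_a$. Rigidity gives
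$$\sum_{U_a}|v_e(\chi)-\bar\mu_e(\chi)|\ge(1-\kappa)|U_a|-\gamma k\ge\gamma k,$$
so $\sum_{U_a}d_e\ge\gamma^2k/2\ge4$. The constant in (11) is absorbed by halving the coefficients on $U_a$.

(d) If $a\in B$, use (11).

*Step 3: summation.* Put $J_e=D(v_e\|\nu_e)$. Over the edges of one type, $w_e$ and $\bar\mu_e$ are constant, and both $v_e$ and $\nu_i$ average to $\nu_e$. So the average of $d_e$ equals that of $D_e+J_e$. By convexity, $D_e$ is at most the average of $D_i$. Summing (13) and using the identity in (4), we get
$$\mathcal D(\nu)\ge\sum_i\frac{D_i}{z_i}+\sum_ew_eJ_e-2|B| .\tag{14}$$

Let $I$ be the sum of $D_i$ over the regular variables, and let $J$ be the sum of $J_e$ over their edges. On these variables $z_i=2$ and $w_e\ge1/2$. It is therefore enough to prove
$$2|B|\le I/4+J/2 .$$
This is clear if $I\ge8N$, so suppose $I<8N$.

*Step 4: counting the rigid checks.* At a regular variable that is not soft, the event that some replica opposes the field has $\bar\mu_i$-probability at most $e^{-K}$. Its $\nu_i$-probability is then at most $(D_i+1)/K$. These variables contribute at most $18N/K=\zeta N/4$ to $\sum_i(1-|\nu_i(\chi)|)$. The irregular variables contribute at most $\zeta N/4$. Since the profile is spread, the regular soft variables contribute at least $\zeta N/2$.

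Fix $\chi$. Put $g_i=(|\nu_i(\chi)|-\kappa)_+$ on the regular soft variables, and $g_i=0$ elsewhere. Since $g_i\le(1-\kappa)|\nu_i(\chi)|$ and $|\bar\mu_i(\chi)|\le\kappa$ on these variables,
$$\bar g\le(1-\kappa)(\alpha+\gamma-\zeta/2),\qquad\sum_ig_i^2\le2I .$$

Let $a\in B$ be rigid for $\chi$. If $\sum_{U_a}|v_e(\chi)-\nu_e(\chi)|\ge\gamma k$, then $\sum_{U_a}J_e\ge\gamma^2k/2$. There are at most $2J/(\gamma^2k)$ such checks.

Otherwise $\sum_{U_a}|\nu_e(\chi)|\ge|U_a|-2\gamma k$. On $U_a$ we have $|\nu_e(\chi)|\le\kappa+\bar g_e$, so
$$\frac1k\sum_{e\in a}\bar g_e\ge(1-\kappa)(\alpha-2\gamma)-2\gamma\ge\bar g+\gamma .$$
By (9), there are at most $10I/(\gamma^2k)$ such checks.

Summing over the characters gives $|B|\le30(I+J)/(\gamma^2k)$, which suffices for large $k$. ∎

### 4.3 The free energy

Lemma 6 also controls the second moment. In Appendix B we deduce the following statement.

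**Lemma 7.** *Let $\beta\in\mathcal B$ with $s_P(\beta)>0$, and let $\epsilon$ be small enough. Whp there are at least $e^{\bar S-O(\log N)}$ words of $\mathcal C^*$ with $\log W=-\bar S+O(1)$.*

*Proof of Theorem 1(i).* Let $\beta\in\mathcal B$. By Lemma 5, whp every word of $\mathcal C^*$ has a spread profile. Lemma 6, equation (10) and Markov's inequality then show that $\sum_{\mathcal C^*}W$ is whp polynomially bounded. By (8), since $\epsilon$ is arbitrary,
$$\log Z^*\le N\phi_P(\beta)+o(N).$$

If $\beta<\beta_c$, Lemma 7 and (8) provide $e^{Ns_P-o(N)}$ words with $\beta H=N\beta e_P+o(N)$. This is the matching lower bound. It also shows that $e_P(\beta)$ is a subgradient of the convex function $\phi_P$ for $0<\beta<\beta_c$. As $e_P$ is continuous, $\phi_P'=e_P$, and $e_P$ is nondecreasing.

Suppose $\beta_c<\infty$. Letting $\beta\uparrow\beta_c$ gives $\max_{\mathcal C^*}H\ge Ne_c-o(N)$. For $\beta\ge\beta_c$ we have
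$$Z^*(\beta)\le Z^*(\beta_c)^{\beta/\beta_c},\qquad\phi_P(\beta_c)=\beta_ce_c .$$
Hence $N^{-1}\log Z^*\to\beta e_c$. Adding the words $\pm\mathbf 1$ gives the formula for $Z$. ∎

Since $e_P(0)=0$, convexity also gives $\beta_ce_c\ge\phi_P(0)>0$.

## 5. The glassy phase

Throughout this Section $\beta>\beta_c$, and the cavity fields are those of $\beta_c$. On the Tanner graph we compute $Y_i$ with a number of iterations that diverges slowly with $N$. All but $o(N)$ variables then have a tree neighbourhood of the required depth, and for them $Y_i$ does not depend on $h_i$. Put $m_i=\tanh(\beta_ch_i+Y_i)$.

The words with $H<N(e_c-\varepsilon)$ contribute at most $Z^*(\beta_c)e^{(\beta-\beta_c)N(e_c-\varepsilon)}$ to $Z^*(\beta)$. So $G$ is concentrated on the words with $H\ge N(e_c-\varepsilon_N)$, for some $\varepsilon_N\to0$.

**Proposition 8.** *Let $\varphi$ be bounded and Lipschitz, and let $\varepsilon_N\to0$. Uniformly over words $\sigma$, and over pairs $\sigma\ne\sigma'$, of $\mathcal C^*$ with $H\ge N(e_c-\varepsilon_N)$, in probability,*
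$$\frac1N\sum_i\varphi(h_i,m_i)(\sigma_i-m_i)\to0,\qquad\frac1N\sum_i\varphi(h_i,m_i)(\sigma_i\sigma'_i-m_i^2)\to0 .$$

*Proof.* Use the approximation of Sec. 3.3 at $\beta_c$. Since $e_c>0$, we have $\sigma'\ne-\sigma$, so $\sigma\sigma'\in\mathcal C^*$. By Lemma 5, the profiles of $\sigma$ and of $(\sigma,\sigma')$ are spread.

By (8), these words have $W\ge e^{-2\epsilon N}$. By (10) and Markov's inequality, whp every profile realized by one or two such words has $\mathcal D\le5\epsilon N$. Lemma 6 and the Pinsker and Cauchy–Schwarz inequalities give
$$\sum_i\|\nu_i-\bar\mu_i\|_1\le\Big(2\sum_i\frac{D_i}{z_i}\Big)^{1/2}\Big(\sum_iz_i\Big)^{1/2}\le10\sqrt\epsilon\,N .$$
This bounds the two sums when $(h_i,m_i)$ is replaced by the class function $(\tilde b_i/\beta_c,\bar m_i)$. The replacement changes them by $O(\epsilon)$. Let $\epsilon\to0$. ∎

Taking $\varphi=1$ proves the statement about overlaps in Theorem 1(ii).

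### 5.1 The pure states are codewords

The idea is to compare two responses to a change of one field. A diffuse part of $G$ would respond at inverse temperature $\beta$, whereas Proposition 8 forces it to respond at $\beta_c$.

Fix $\varepsilon\in(0,1)$, and put $\omega(\sigma)=G(\sigma)(1-G(\sigma)^\varepsilon)$ and $\Omega=\sum_\sigma\omega(\sigma)$. Constants in this Subsection do not depend on $\varepsilon$ or $N$. For a uniformly random variable $i$, let $\Omega_\pm$ be the part of $\Omega$ with $\sigma_i=\pm1$, and put
$$\Xi=\sum_\sigma\omega(\sigma)(\sigma_i-m_i)=(1-m_i)\Omega_+-(1+m_i)\Omega_- .$$
By Proposition 8, only the diagonal terms survive in the average of $\Xi^2$ over $i$. Since $1-x^\varepsilon\le\varepsilon\log(1/x)$,
$$\mathbb E\,\Xi^2\le4\,\mathbb E\sum_\sigma\omega(\sigma)^2+o(1)\le C\varepsilon^2+o(1).$$

Replace $h_i$ by an independent copy $h'_i$, and mark the new quantities with a prime. The same bound holds for $\Xi'$. As $h$ is not constant, there are two disjoint compact intervals of positive probability. Let $\mathcal E$ be the event that $h_i$ lies in the first, $h'_i$ lies in the second, $i$ has a tree neighbourhood, and $|Y_i|\le1$. Given the graph and the original fields, the probability of $\mathcal E$ is whp bounded away from zero.

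On $\mathcal E$, put $u=h'_i-h_i$. Then $G'(\sigma)=\lambda e^{\beta u\sigma_i}G(\sigma)$, with $\lambda$ bounded above and away from zero. Hence $\Omega'_\pm=\lambda e^{\pm\beta u}\Omega_\pm+O(\varepsilon)$. With $\tau=(1+m_i)/(1-m_i)$ we obtain
$$\Omega_+-\tau\Omega_-=O(|\Xi|),\qquad e^{2\beta u}\Omega_+-e^{2\beta_cu}\tau\Omega_-=O(|\Xi'|+\varepsilon).$$
The determinant of this system is bounded away from zero, because $\beta\ne\beta_c$. So $\Omega\le C(|\Xi|+|\Xi'|+\varepsilon)$ on $\mathcal E$, and therefore $\mathbb E\,\Omega\le C\varepsilon+o(1)$.

The words with $G(\sigma)\le e^{-1/\varepsilon}$ have total weight at most $2\Omega$, and there are at most $e^{1/\varepsilon}$ other words. This completes the proof of (ii).

### 5.2 The law of the weights

We derive identities of Ghirlanda–Guerra type [18], without perturbing the model. Let $\langle\cdot\rangle$ denote the average over independent samples $\sigma^1,\sigma^2,\dots$ from $G$, and put $I_{jj'}=1\{\sigma^j=\sigma^{j'}\}$. Let $f$ be a function of $(I_{jj'})_{j,j'\le n}$. For every real $x$ define
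$$A_N(x)=\frac1N\sum_i\mathbb E\big[\langle f\sigma_i^1\rangle\,\big|\,h_i=x\big].$$
Its derivative is
$$A_N'(x)=\frac\beta N\sum_i\mathbb E\Big[\Big\langle f\sigma_i^1\Big(\sum_{j\le n}\sigma_i^j-n\sigma_i^{n+1}\Big)\Big\rangle\,\Big|\,h_i=x\Big],$$
and $A_N''$ is uniformly bounded. Pass to a subsequence along which $A_N\to A$ in $C^1$ on compact sets, and
$$\mathbb E\langle f\rangle\to a_0,\qquad\mathbb E\Big\langle f\Big(\sum_{j\le n}I_{1j}-nI_{1,n+1}\Big)\Big\rangle\to a_1 .$$

Put $t(x)=\mathbb E\tanh(\beta_cx+Y)$ and $v(x)=1-\mathbb E\tanh^2(\beta_cx+Y)>0$. Integrate $A_N$ and $A'_N$ against $\varphi\,dp_h$, with $\varphi$ Lipschitz and compactly supported. By Proposition 8, on words that carry $G$,
$$\frac1N\sum_i\varphi(h_i)\sigma^1_i=\int\varphi\,t\,dp_h+o(1),\qquad\frac1N\sum_i\varphi(h_i)\sigma_i^1\sigma_i^j=\int\varphi\,(1-v+vI_{1j})\,dp_h+o(1).$$
Therefore $A=a_0t$ and $A'=\beta a_1v$ on the support of $p_h$.

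At an accumulation point of the support we may differentiate the first identity. Since $t'=\beta_cv$, this gives $\beta a_1=\beta_ca_0$. In other words,
$$\mathbb E\langle fI_{1,n+1}\rangle=\frac1n\,\mathbb E\Big\langle f\Big(\sum_{j\le n}I_{1j}-\frac{\beta_c}\beta\Big)\Big\rangle+o(1).$$

Consider the partition of the samples into groups of equal codewords. In the limit, sample $n+1$ joins a given group of size $n'$ with conditional probability $(n'-\beta_c/\beta)/n$. This is the Chinese restaurant process with parameters $(\beta_c/\beta,0)$. Its ranked frequencies have law $\mathrm{PD}(\beta_c/\beta,0)$, and convergence of exchangeable partitions implies convergence of the ranked frequencies [19, Chs. 2 and 3]. This gives the law of $(G_j)$.

The case $n=1$, $f=1$ gives $\mathbb E\langle I_{12}\rangle\to1-\beta_c/\beta$, and hence the overlap distribution.

Finally, $\mathrm{PD}(\beta_c/\beta,0)$ is the law of the normalized numbers $e^{\beta X_j}$, where $X_1>X_2>\dots$ is a Poisson process of intensity $e^{-\beta_cx}dx$. The gaps of $H$ are $\beta^{-1}\log(G_j/G_{j+1})$. They converge to $X_j-X_{j+1}$, which are independent and exponential with rates $j\beta_c$. This proves (iii). ∎

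## 6. The Nishimori line

For a symmetric channel the field law satisfies $p_h(-dh)=e^{-2h}p_h(dh)$. The phase diagram of [1] places the triple point on the line $\beta=1$. This follows from Theorem 1 in the following form.

**Corollary 9.** *Under the hypotheses of Theorem 1, suppose that the channel is symmetric and $\beta_c<\infty$. Then $e_c>\mathbb Eh$ if and only if $\beta_c>1$.*

*Proof.* Suppose $\beta_c>1$. At $\beta=1$ the iteration (1) preserves the symmetry condition [20]. Changing $(h,Y)$ into $(-h,-Y)$ then gives $e_P(1)=\mathbb Eh$. If $e_c=e_P(1)$, the nondecreasing function $e_P$ is constant on $[1,\beta_c]$, and so is $s_P$. This contradicts $s_P(1)>0=s_P(\beta_c)$.

Suppose $\beta_c\le1$ and $e_c>\mathbb Eh$. The limit of $N^{-1}\mathbb E\log Z$ is then differentiable at $\beta=1$, with derivative $e_c$. By convexity, the derivatives at finite $N$ converge to $e_c$. But they equal $\mathbb Eh$ for every linear code, by the Nishimori identity [1, Sec. 3]. ∎

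## 7. Arbitrary connectivities

The proof of Theorem 2 is an isolation argument, in the spirit of [21]. Here $\langle\cdot\rangle$ is the average under $P$.

We can write $\langle\sigma_i\rangle=\tanh(\beta h_i+y)$, where $y\in[-\infty,\infty]$ does not depend on $h_i$. Integrating over $h_i$ gives $\mathbb E(1-\langle\sigma_i\rangle^2)\le2D/\beta$. Distinct codewords have overlap at most $1-2\delta$, so
$$2\delta\Big(1-\sum_\sigma P(\sigma)^2\Big)\le1-\frac1N\sum_i\langle\sigma_i\rangle^2 .$$
Taking expectations proves the first claim.

The quantity $\Delta=\log Z-\beta\max H$ lies between $0$ and $-\log\sum_\sigma P(\sigma)^2$. For $\beta>D/\delta$, it is therefore bounded with probability bounded away from zero. It is also $2\beta$-Lipschitz in the $\ell^1$ norm of the fields. After truncating the fields, the bounded differences inequality gives $(\Delta-\mathbb E\Delta)/N\to0$ in probability. Hence $\Delta/N\to0$.

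The claim about Gallager codes is classical [2]. It also follows from the first bound in (15) below. ∎

## 8. Discussion

For rates at most $1-r$ and $k\ge k_0(r)$, Theorem 1 shows that the frozen solution of [1] gives the exact free energy for every field law with finite nonnegative mean. For continuous laws it also gives the exact overlap distribution and the law of the weights. Since $k_0$ is uniform, a single ensemble has this phase diagram for all such channels and noise levels.

Several questions remain open here.

- The constant $k_0(r)$ produced by the proof is very large. For small connectivities such as $(6,3)$ we prove only Theorem 2, which does not identify the freezing temperature.
- For field laws whose support has no accumulation point, such as the binary symmetric channel, we prove (i) and (ii) but do not determine the law of the weights.
- We obtain the ground state energy up to $o(N)$. The logarithmic correction found in [1] for infinite connectivity is beyond this precision.

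## Appendix A. The geometry of the code

*Proof of Lemma 3.* Let $P_w$ be the probability that a given word with $w=\omega N$ minus signs is a codeword. Then
$$P_w\le(8k\omega)^{lw/2}\quad\Big(\omega\le\frac1{32k}\Big),\qquad P_w\le(Nl+1)\Big(\frac{1+(1-2\omega)^k}2\Big)^M .\tag{15}$$

For the first bound, reveal the partners of the $lw$ negative sockets one at a time. At least half must fall in a check that has already been touched, and each does so with conditional probability at most $2k\omega$. For the second, mark the check sockets independently with probability $\omega$. The total equals $lw$ with probability at least $1/(Nl+1)$.

For $1/(32k)\le\omega\le1-1/(32k)$, the second bound is at most $(Nl+1)e^{-rN/40}$. For smaller $\omega$, the first gives
$$(e/\omega)^{3w}P_w\le\big[(8ek)^3(8k\omega)^{l/2-3}\big]^w .$$
The bracket is at most $1/2$ for large $k$, and tends to zero for fixed $w$. By the choice of $\delta$,
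$$\sum_{1\le w\le\delta N}(eN/w)^{3w}P_w\to0 .$$

At most $(eN/w)^w$ words have at most $w$ minus signs. So whp $\mathbf 1$ is the only codeword with $w\le\delta N$. Decomposing according to the largest such $w$ that occurs also gives $\mathbb E\mathcal K^2\to1$.

It remains to consider $w\ge(1-\delta)N$. For even $k$, use the symmetry $\sigma\to-\sigma$. For odd $k$, every check of a codeword contains a plus sign. Hence $\omega\le1-1/k$, and the second bound in (15) applies. ∎

*Proof of Lemma 5.* We use an overlap gap argument of the kind introduced in [22]. Fix a graph that has the distance property of Lemma 3 and in which all but $o(N)$ of the relevant neighbourhoods are trees.

There are finitely many maps from variable classes to signs, so it suffices to consider one. Let $F(h)\in\{\pm1\}^N$ be the sign vector it defines. Changing one field changes $O(1)$ coordinates of $F(h)$.

Suppose that $\operatorname{dist}(F(h),\mathcal C^*)\le\delta N/8$ with probability bounded away from zero along a subsequence. By the bounded differences inequality, this distance is at most $\delta N/4$ except with exponentially small probability.

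Pass from $h$ to an independent copy by replacing one field at a time. Whp the distance stays below $\delta N/4$ at every step. The nearest word cannot change along the way, because the minimum distance exceeds $\delta N$. Hence there is a fixed $\tau\in\mathcal C^*$ within $\delta N/4$ of $F(h)$ whp. It follows that
$$\frac1N\sum_i\tau_i\,\mathbb EF_i\ge1-\frac\delta2-o(1).$$
But $\mathbb EF_i$ has the same value at all but $o(N)$ variables, and $|N^{-1}\sum_i\tau_i|\le1-2\delta$. This is a contradiction. ∎

## Appendix B. The second moment

We prove Lemma 7. All expectations are conditional on $\mathcal L$. We may suppose that the class frequencies converge to their limits, that Lemma 6 holds, and that $\mathbb E\mathcal K^2\le N$. Constants may depend on the approximation.

We use small subgraph conditioning [23] in Janson's form [24, Theorem 1]. Let $X\ge0$, and let $X_1,X_2,\dots$ be counting variables. Suppose that:

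- the $X_j$ converge jointly to independent Poisson variables of means $\lambda_j$;
- under the law biased by $X$, they converge jointly to independent Poisson variables of means $\lambda_j(1+\Delta_j)$, with $\Delta_j>-1$;
- $\mathbb EX^2/(\mathbb EX)^2\to\exp\sum_j\lambda_j\Delta_j^2<\infty$.

Then $X/\mathbb EX$ converges in law to an almost surely positive variable.

**The variable $X$.** There is an integral one-replica profile $\nu^0$ within $O(1/N)$ of $\bar\mu$. To construct it, identify a pattern with its set of negative sockets. Round to even integers the number of minus spins in each variable class, and the number of each nonempty pattern in each check class. The discrepancy on each edge type is then even and bounded. Replacing two patterns $\{f,g\},\emptyset$ by $\{e,f\},\{e,g\}$ adds two minus signs at the socket $e$ and changes nothing else. Boundedly many such moves, or their inverses, remove all discrepancies.

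Let $X$ count the codewords of profile $\nu^0$. They belong to $\mathcal C^*$ and have $\log W=-\bar S+O(1)$. By (10), $\mathbb EX=e^{\bar S+O(\log N)}$, which grows exponentially for small $\epsilon$.

The profile $\nu^0$ is spread. Indeed, since $\beta\in\mathcal B$, the average entropy of the $\bar\mu_i$ exceeds $r/4$ for small $\epsilon$. By concavity, this is impossible if the average of $|\bar m_i|$ exceeds $1-2\zeta$.

**Cycles.** Let $n_t$ be the number of edges of type $t$. For distinct sockets $e,f$ of a check, let $\rho_{ef}\in(-1,1)$ be the correlation coefficient of their spins under $\bar\mu_a$. Their joint law is proportional to $(1+\tau\sigma_e\sigma_f)e^{\bar x_e\sigma_e+\bar x_f\sigma_f}$, where $\tau=\prod_{g\ne e,f}\tanh\bar x_g$. A direct calculation gives $|\rho_{ef}|\le|\tau|\le\theta_a$.

Define two symmetric matrices indexed by types. The entry $\mathsf V_{tt'}$ is the limit of $(n_tn_{t'})^{-1/2}$ times the number of ordered pairs of distinct sockets, of types $t$ and $t'$, at a common variable. The entry $\mathsf C_{tt'}$ is defined in the same way at the checks, each pair being counted with weight $\rho_{ef}^2$.

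Conjugate both matrices by $\operatorname{diag}(\sqrt{n_t})$, so that row $t$ averages over the edges of type $t$. By (4), they then satisfy $\mathsf V\xi\le z$ and $\mathsf Cz\le\xi/2$, where $\xi=(\xi_{ai})$ and $z=(z_{ia})$ are regarded as positive functions of the type. So $\mathsf{VC}$ has spectral radius at most $1/2$.

Classify the cycles of the graph by the classes and sockets they traverse, and let the $X_j$ count the cycles of each kind. The usual factorial moment calculation for a uniform matching gives independent Poisson limits.

Under the law biased by $X$, one first distributes spins and patterns according to $\nu^0$, and then matches sockets of equal type and spin. The same calculation applies. Summing over the spins along a cycle multiplies its mean by the trace of a product of $2\times2$ transition matrices. This trace is $1+\Delta$, where $\Delta$ is the product of the $\rho_{ef}$ along the cycle.

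A cycle through $n$ checks can be traversed in $2n$ ways starting from a variable. Therefore
$$\sum_j\lambda_j\Delta_j^2=\sum_{n\ge1}\frac{\operatorname{tr}(\mathsf{VC})^n}{2n}=-\frac12\log\det(I-\mathsf{VC})<\infty .\tag{16}$$

**Pairs that are not spread.** For such a pair, $\sigma\sigma'$ is within $\delta N/8$ of one of $O(1)$ sign vectors. By linearity, each of these balls contains at most $\mathcal K$ codewords. The contribution to $\mathbb EX^2$ is thus at most
$$C\,\mathbb E[X\mathcal K]\le C(N\,\mathbb EX^2)^{1/2}=o(\mathbb EX^2),$$
since $\mathbb EX^2\ge(\mathbb EX)^2$ grows exponentially.

**Spread pairs.** Let $\omega_t$ be the number of edges of type $t$ on which both replicas are negative. The multinomial count behind (10) gives
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\sum_\omega\frac{P_V(\omega)P_C(\omega)}{P_E(\omega)} .\tag{17}$$
Here $P_V$ is the law of $\omega$ for two independent uniform arrangements of spins on the variables with profile $\nu^0$. The laws $P_C$ and $P_E$ are defined likewise, by arranging patterns on the checks and spins on the edges.

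The three laws have the same mean up to $O(1)$. Centre $\omega_t$ and divide it by $\sqrt{n_t}\,\bar\mu_t(+)\bar\mu_t(-)$. For two independent uniform arrangements, the covariance per vertex at two sockets is asymptotically the square of the one-replica covariance. The limiting covariance matrices are therefore $I+\mathsf V$, $I+\mathsf C$ and $I$.

By Stirling's formula, the tables of joint counts obey local central limit theorems. On the check side, the integer linear map from tables to $\omega$ is onto. Indeed, replacing the pairs $(\{e,f\},\emptyset),(\emptyset,\{e,g\})$ by $(\{e,f\},\{e,g\}),(\emptyset,\emptyset)$ changes $\omega$ by a unit vector. So $P_C$, like $P_E$, obeys a nondegenerate local limit theorem on the full lattice. For $P_V$ we need only weak convergence.

Next we control the tails. We have $\sum_aD_a\le\mathcal D+l\sum_iD_i$, and the $z_i$ are bounded. Lemma 6 therefore implies
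$$\mathcal D(\nu)\ge c'N\|\nu-\bar\mu\|^2$$
for all spread pair profiles, with some $c'>0$.

Let $d$ be the dimension of the lattice of pair profiles whose two marginals are $\nu^0$. Near $\bar\mu$, Stirling's formula bounds the contribution of one profile to (17) by $CN^{-d/2}e^{-\mathcal D(\nu)}$. Away from $\bar\mu$, the spread profiles contribute an exponentially small amount. Their total contribution is thus bounded. The part where $\omega$ is more than $T\sqrt N$ from its mean vanishes as $T\to\infty$, uniformly in large $N$.

It follows that (17) converges to a finite Gaussian integral. It is the mean, under the centred Gaussian law of covariance $I+\mathsf V$, of the ratio of the centred Gaussian densities of covariances $I+\mathsf C$ and $I$. Its value is
$$\det(I+\mathsf C)^{-1/2}\det\!\big(I+(I+\mathsf V)((I+\mathsf C)^{-1}-I)\big)^{-1/2}=\det(I-\mathsf{VC})^{-1/2}.$$
This is the exponential of (16). Janson's theorem gives $X\ge\mathbb EX/N$ whp, which proves Lemma 7. ∎

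## References

1. A. Montanari, *The glassy phase of Gallager codes*, Eur. Phys. J. B **23** (2001); cond-mat/0104079.
2. R. G. Gallager, *Low-Density Parity-Check Codes* (MIT Press, 1963).
3. N. Sourlas, Nature **339**, 693 (1989).
4. B. Derrida, Phys. Rev. B **24**, 2613 (1981).
5. A. Montanari, *Tight bounds for LDPC and LDGM codes under MAP decoding*, IEEE Trans. Inform. Theory **51** (2005).
6. A. Giurgiu, N. Macris and R. Urbanke, *Spatial coupling as a proof technique*, arXiv:1301.5676.
7. L.-P. Arguin and N. Kistler, *Microcanonical analysis of the Random Energy Model in a random magnetic field*, arXiv:1402.2223.
8. F. Concetti and S. Franchini, *REM universality and Poisson–Dirichlet Gibbs weights for linear random energy*, arXiv:2606.07757; see also arXiv:2604.06122.
9. B. Placke, G. M. Sommers, N. P. Breuckmann, T. Rakovszky and V. Khemani, *Expansion creates spin-glass order in finite-connectivity models*, arXiv:2507.13342.
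10. D. Nam, A. Sly and Y. Sohn, *One-step replica symmetry breaking of random regular NAE-SAT I, II*, arXiv:2011.14270, arXiv:2112.00152.
11. OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026), github.com/openai/math.
12. D. Panchenko, *The Mézard–Parisi formula*, arXiv:2610.39545.
13. A. Coja-Oghlan and K. Panagiotou, *The asymptotic k-SAT threshold*, Adv. Math. **288** (2016).
14. J. Ding, A. Sly and N. Sun, *Proof of the satisfiability conjecture for large k*, Ann. of Math. **196** (2022).
15. C. Bordenave and P. Caputo, *Large deviations of empirical neighborhood distribution in sparse random graphs*, Probab. Theory Relat. Fields **163** (2015).
16. M. J. Wainwright, T. S. Jaakkola and A. S. Willsky, *A new class of upper bounds on the log partition function*, IEEE Trans. Inform. Theory **51** (2005).
17. Á. Backhausz, B. Szegedy and B. Virág, *Ramanujan graphings and correlation decay in local algorithms*, Random Struct. Alg. **47** (2015).
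18. S. Ghirlanda and F. Guerra, J. Phys. A **31**, 9149 (1998).
19. J. Pitman, *Combinatorial Stochastic Processes*, Lecture Notes in Math. 1875 (Springer, 2006).
20. T. Richardson and R. Urbanke, *Modern Coding Theory* (Cambridge University Press, 2008).
21. K. Mulmuley, U. V. Vazirani and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica **7** (1987).
22. D. Gamarnik and M. Sudan, *Limits of local algorithms over sparse random graphs*, Ann. Probab. **45** (2017).
23. R. W. Robinson and N. C. Wormald, *Almost all regular graphs are Hamiltonian*, Random Struct. Alg. **5** (1994).
24. S. Janson, *Random regular graphs: asymptotic distributions and contiguity*, Combin. Probab. Comput. **4** (1995).
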